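# Which Effect Measures Can a Mechanism Keep Stable?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which relations between baseline risk and risk under treatment a causal mechanism can sustain to arbitrary accuracy. The outcome is binary, its background causes are independent and may be arbitrarily many, and the relation must survive every shift in their distributions up to a fixed total chi-square size. We show that each such relation is reproduced, away from the ends of the range of risks, by a model with one normally distributed liability. For analytic relations the converse also holds. We further prove that: (i) a curved analytic relation of this kind requires on the order of $1/\varepsilon$ causes to reach accuracy $\varepsilon$; (ii) an analytic, algebraic relation is attainable exactly when its graph has a polynomial parametrization; and (iii) a constant odds ratio other than one is unattainable, the least possible error under shifts of size $r$ being $\exp\{-\Theta(r^2\log^2 r\,\log\log r)\}$ as $r\to\infty$. A constant hazard ratio and a constant probit shift are attainable, although neither is collapsible.

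# 1 Introduction

Trial results are commonly carried to a new population by applying a formula to its baseline risk. Cinelli and Pearl (2021), building on Huitfeldt et al. (2018), showed that such a formula can be derived from knowledge of mechanisms. Independent causes, suitably combined, make the probabilities of causation invariant, and the treated risk is then an affine function of the baseline risk. Practitioners also use curved formulas, most notably that of a constant odds ratio, whose portability is disputed (Doi et al., 2022; Colnet et al., 2023). The closest earlier result is an impossibility theorem of Huitfeldt et al. (2021, Section 3.6). It concerns exact stability, it works by pooling populations, and its authors note that a similar argument covers every non-collapsible measure.

In this paper we run the analysis of Cinelli and Pearl in reverse. Given a formula, is there *any* mechanism of independent causes from which it follows? We allow any number of causes and any interaction among them. We require only that the error can be made arbitrarily small, uniformly over populations within a fixed chi-square distance of the source. Every formula that passes this test comes from a normal liability model, with the qualification about endpoints made in Theorem 1. For analytic formulas this is a characterization.

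We then: (i) find the order of the number of causes that a curved analytic formula needs; (ii) decide the question for all analytic formulas that are algebraic; and (iii) find the order of the exponent in the best achievable error for the odds ratio. The resulting division of effect measures differs from the one drawn by collapsibility. The hazard ratio and the probit shift fall on the same side as the risk ratio, while the odds ratio and the arcsine difference fall on the other.

# 2 Motivating example

### A trial with many hazards

We modify the Russian Roulette trial analyzed by Cinelli and Pearl. Each person faces many rare, independent hazards $H_1,\dots,H_n$, any one of which is fatal. Their probabilities $h_i$ vary between cities. The treatment is an operation that kills one patient in six ($B_0=1$), and independently removes each hazard with probability one half ($B_i=1$):

$$Y_0=\bigvee_i H_i,\qquad Y_1=B_0\vee\bigvee_i (H_i\wedge\neg B_i).$$

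The survival probabilities are $\prod_i(1-h_i)$ and $\frac56\prod_i(1-h_i/2)$. Thus, up to an error that vanishes as the hazards become individually rare,

$$P(Y_1=1)=1-\tfrac56\sqrt{1-P(Y_0=1)}.\tag{1}$$

Suppose a trial in Los Angeles finds mortality of 19% without the operation and 25% with it, and a trial in Chicago finds 36% and 33.3%. The two-trial formula of Cinelli and Pearl returns admissible probabilities of sufficiency, so their falsification test is passed. For New York, where baseline mortality is 75%, it predicts 52.5%. The correct answer is 58.3%.

The discrepancy arises because $P(Y_1=0\mid Y_0=1)$ is not invariant: it equals 0.39, 0.37 and 0.28 in the three cities. Yet the effect can be transported, by Equation 1.

### What the pooling argument leaves open

The two risks of a pooled population lie on the chord joining those of its parts. A formula that holds throughout a class closed under pooling must therefore be affine. This is the geometry behind non-collapsibility (Neuhaus and Jewell, 1993; Daniel et al., 2021).

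Pooling two cities, however, usually destroys the independence of the causes, since the city of origin influences all of them. Independence does survive when the cities differ in a single cause, and this rules out *exact* curved formulas. But when each cause matters little, the resulting chords are short and the defect is small. Equation 1 escapes in this way. We want to know which other formulas can.

# 3 Building the structural model

### Independent causes and overlapping populations

A *mechanism* consists of independent causes $H=(H_1,\dots,H_n)$ with values in arbitrary measurable spaces, a further independent variable $B$, and a structural equation $Y=m(X,H,B)\in\{0,1\}$. Each $H_i$ has its own selection node, whereas $B$ has none. Write

$$f_x(H)=P(Y_x=1\mid H),\qquad x=0,1.$$

Any pair of measurable functions with values in $[0,1]$ can occur.

Let $E$ denote expectation in the source population. A *population* is a list $a=(a_1,\dots,a_n)$ of functions $a_i(H_i)\ge-1$ with $Ea_i=0$. In it the causes are independent, and $H_i$ has density $1+a_i$ relative to the source. Its two risks and its distance from the source are given by

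$$F_x(a)=E\Big[f_x\prod_i(1+a_i)\Big],\qquad \|a\|^2=\sum_i\|a_i\|^2=\sum_iEa_i^2 .$$

Thus $\|a\|^2$ is a sum of chi-square divergences. Bounding it is an overlap condition, since the weights that convert the source into population $a$ have second moment between $1+\|a\|^2$ and $e^{\|a\|^2}$.

A *law* is a continuous function $\phi:[0,1]\to[0,1]$. We call it *analytic* if it is real analytic on $(0,1)$. The *error* of a mechanism at radius $r$ is

$$\sup_{\|a\|\le r}\big|F_1(a)-\phi(F_0(a))\big|,$$

where $a$ ranges over populations.

A small error is of no interest unless baseline risks vary. By a *risk interval* we mean a compact subinterval of $(0,1)$ of positive length. A mechanism *spans* the risk interval $J$ at radius $r$ if $J$ lies between $F_0(0)$ and $F_0(a)$ for some population with $\|a\|\le r$.

Let $e_n(r)$ be the infimum of the error at radius $r$ over mechanisms with $n$ causes that span $J$ at that radius, with value one if there are none. Let $e(r)=\inf_ne_n(r)$.

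**DEFINITION.** *The law $\phi$ is* mechanistic *on $J$ if $e(r)=0$ for some finite $r$.*

The radius must stay fixed as the error tends to zero. Otherwise every law would qualify.¹

### The normal liability model is universal

A *liability model* is a pair of measurable functions $\alpha_0,\alpha_1:\mathbb R\to[0,1]$. They give a person's two risks in terms of a liability $t+Z$, where $Z$ is standard normal and only the mean $t$ varies between populations. The population risks are

$$A_x(t)=E\,\alpha_x(t+Z).$$

Such models are classical in genetics (Falconer, 1965; Curnow, 1972). We do not require the $\alpha_x$ to be monotone.

**THEOREM 1.** *Let $\phi$ be a law.*

*(a) Suppose $\phi$ is mechanistic on $J$, and let $J'$ be a risk interval in the interior of $J$. Then there are a liability model and $t^*>0$ such that $J'$ lies strictly between $A_0(0)$ and $A_0(t^*)$, and*

$$A_1(t)=\phi(A_0(t))\tag{2}$$

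*for $0\le t\le t^*$.*

*(b) Suppose a liability model satisfies Equation 2 for $|t|\le t^*$. Then $\phi$ is mechanistic, with radius $t^*$, on every risk interval strictly between $A_0(0)$ and $A_0(t^*)$.*

*Proof.* See Appendices A.1 to A.3. ∎

When $\phi$ is analytic, Equation 2 extends from $[0,t^*]$ to all real $t$, so the two parts are converses. For an arbitrary law, they show that $\phi$ is mechanistic on some risk interval if and only if Equation 2 holds on some interval of $t$ with $A_0$ nonconstant.

Part (a) does not follow from the central limit theorem. The causes in Section 2 produce a Poisson count, which is far from normal. In general, the proof first separates a mechanism into a few major causes, several counts of rare causes, and a sum of small ones. If a major cause matters, the law is affine, as in Cinelli and Pearl. Otherwise, the counts can be replaced *exactly* by a normal liability, after changing the risk functions and the parametrization of populations. The liability model reproduces the law, and need not describe the biology.

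### The number of causes

One binary cause gives an affine law exactly. Curvature requires many.

**THEOREM 2.** *If $\phi$ is twice continuously differentiable and not affine on $J$, then for each $r>0$ there is $c>0$ such that $e_n(r)\ge c/n$ for all $n$. If $\phi$ is analytic and $J$ is as in Theorem 1(b), then $e_n(t^*)=O(1/n)$.*

*Proof.* The lower bound applies the pooling argument to one cause at a time. The upper bound uses binary causes. See Appendices A.3 and A.4. ∎

---

¹ In the construction of Appendix A.3, take $\alpha_0$ slowly varying and $\alpha_1=\phi\circ\alpha_0$.

# 4 Deciding between effect measures

### Algebraic laws

A law is *algebraic* if its graph lies in the zero set of a nonzero polynomial in two variables. For these laws, Theorem 1 reduces to a simple test.

**THEOREM 3.** *An analytic, algebraic law $\phi$ is mechanistic on some risk interval if and only if there are real polynomials $x,y$ and a continuous function $w:(0,1)\to\mathbb R$ such that*

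$$p=x(w(p)),\qquad \phi(p)=y(w(p)).$$

*In that case it is mechanistic on every risk interval on which $0<\phi<1$.*

*Proof.* See Appendix A.5. ∎

In particular, *a rational law is mechanistic only if it is a polynomial*. Indeed, $\phi\circ x=y$ as rational functions, and $x$ takes every complex value, so $\phi$ has no pole in $\mathbb C$. This excludes the odds ratio. The arcsine difference is excluded because its graph lies on an ellipse, and a nonconstant polynomial curve is unbounded. Equation 1 describes a parabola, and passes.

The probit shift is obtained from two threshold functions $\alpha_x$. For a cumulative hazard ratio $\theta<1$, apply Lemma 1 below to the functions $1\{N\ge1\}$ and $1-(1-\theta)^N$ of one Poisson count. For $\theta>1$, use $1/\theta$ and exchange the arms. Both laws are therefore mechanistic on every risk interval.

| Constant measure | $\phi(p)$ | Mechanistic? | Causes needed for error $\varepsilon$ |
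|---|---|---|---|
| Risk ratio, survival ratio, risk difference | affine | Yes, where $0<\phi<1$ | one |
| Cumulative hazard ratio | $1-(1-p)^\theta$ | Yes | $\Theta(1/\varepsilon)$ |
| Probit shift | $\Phi(\Phi^{-1}(p)+\delta)$ | Yes | $\Theta(1/\varepsilon)$ |
| Arcsine difference, $\lvert\delta\rvert<\pi/2$ | $\sin^2(\arcsin\sqrt p+\delta)$ | On no interval | no number suffices |
| Odds ratio | $\theta p/\{1+(\theta-1)p\}$ | On no interval | no number suffices |

Table 1: Non-null effects ($\theta\ne1$, $\delta\ne0$), at a suitable fixed radius, as $\varepsilon\to0$.

Stefanski (1989) observed that the logistic function of a normal mean has no unbiased estimator, because it is not entire. That observation rules out a logistic $A_0$. Theorem 3 rules out a constant odds ratio whatever the shape of $A_0$, and with no assumption of normality.

### How close can the odds ratio come?

**THEOREM 4.** *Let $\phi$ be the law of a constant odds ratio $\theta\ne1$, and let $J$ be a risk interval. Then $e(r)>0$ for every $r$. Moreover, there are $c,C>0$, depending only on $\theta$ and $J$, such that for all sufficiently large $r$,*

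$$\exp\{-Cr^2\log^2r\,\log\log r\}\le e(r)\le\exp\{-cr^2\log^2r\,\log\log r\}.$$

*Proof.* Positivity follows from Theorem 3. The bounds are proved in Appendix A.6. ∎

The lower bound holds however many causes there are and however they interact. It is also very small when $r$ is large. Thus the theorem does not say that a constant odds ratio is a poor approximation in practice. It says that the approximation cannot be improved indefinitely by adding causes. One must also allow the source and target to overlap less and less.

# 5 Conclusions

The first lesson is that mechanisms can support generalization even when the probabilities of causation are not invariant. With many independent causes, curved laws hold to arbitrary accuracy, and non-collapsibility is no obstacle. Two trials may then pass the test of invariance and still extrapolate incorrectly.

The second lesson is that this freedom has a definite limit. Under independence and bounded overlap, arbitrarily complicated structural equations yield no laws beyond those of one normal liability, and the odds ratio is not among them.

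These results concern population risks, and they establish which mechanisms exist. Whether a particular treatment obeys a particular law remains a question for subject knowledge. It would be useful to know how the classification changes when the causes are linked by a sparse causal diagram.

# A Appendix

Write $\overline v=v-Ev$. The letters $c,C$ denote positive constants that may change between lines.

The formula for $F_x(a)$ makes sense for complex-valued centered $a_i$. The Cauchy–Schwarz inequality gives $|F_x(a)|\le e^{\|a\|^2/2}$, so by Cauchy's estimate

$$|F_x(a)-F_x(a')|\le e^{(r+1)^2/2}\|a-a'\|\qquad\text{if }\|a\|,\|a'\|\le r.\tag{3}$$

For populations, changing one cause at a time also gives

$$|F_x(a)-F_x(a')|\le\sum_iE|a_i-a_i'|.\tag{4}$$

## A.1 Replacing counts by a liability

Poisson and normal models are known to be approximately equivalent on the square-root scale when counts are large (Brown et al., 2004). Signed kernels are used for approximate reductions between models by Lou et al. (2024). We need an exact identity with small counts. Our kernel takes negative values, but we show that it preserves the positivity of any one given bounded function.

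**LEMMA 1.** *Let $V(t)$ have $D$ independent coordinates. Suppose each is either $N(t\sigma^2,\sigma^2)$ with $\sigma>0$, or Poisson with mean $\lambda+b(t-t_0)^2$, where $\lambda>0$, $b\ge0$ and $t_0\in\{0,1\}$ may depend on the coordinate. Let $\beta$ be measurable with values in $[0,1]$. For every sufficiently small $\omega>0$ there is a measurable $\alpha:\mathbb R\to[0,1]$ such that*

$$E\beta(V(t))=E\alpha(t+\omega Z/\sqrt D)\qquad\text{for all real }t.$$

*Proof.* **A signed kernel.** Let $\mathrm{He}_k(u)=E(u+\mathrm iZ)^k$ be the Hermite polynomials, for which $E\,\mathrm{He}_k(m+Z)=m^k$. For small $\kappa\ge0$, put $\nu=1-2\kappa$ and

$$\pi_k(y)=\nu^{-1/2}e^{-\kappa y^2/\nu}\,\frac{(\kappa/\nu)^k}{k!}\,\mathrm{He}_{2k}(y/\sqrt\nu),\qquad k\ge0.$$

Multiplying the $N(m,1)$ density by $\nu^{-1/2}e^{-\kappa y^2/\nu}$ gives $e^{-\kappa m^2}$ times the $N(\nu m,\nu)$ density. Hence

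$$E\pi_k(m+Z)=e^{-\kappa m^2}(\kappa m^2)^k/k!.\tag{5}$$

The identity $Ee^{z(u+\mathrm iZ)^2}=(1+2z)^{-1/2}e^{zu^2/(1+2z)}$, with $z=\kappa/\nu$, gives $\sum_k\pi_k(y)=1$.

The polynomial $\mathrm{He}_{2k}$ is even and monic, and its zeros are real with squares at most $8k$. Thus $\pi_k(y)<0$ requires $k\ge\max(1,y^2/8)$. In that case $|\mathrm{He}_{2k}(y/\sqrt\nu)|\le(8k)^k\le(8e)^kk!$. Once $8e\kappa/\nu\le e^{-8}$, summing a geometric series gives

$$\sum_k\pi_k^-(y)\le C\kappa e^{-y^2}.\tag{6}$$

In particular, $\sum_k|\pi_k(y)|\le2$ for small $\kappa$.

**The function $\alpha$.** For a Poisson coordinate $l$, take $\kappa=b\omega^2$, and let $K_l(\cdot\mid u)$ be the convolution of $\pi_\cdot((u-t_0)/\omega)$ with $\mathrm{Poisson}(\lambda)$. For a normal coordinate, let $K_l(\cdot\mid u)=N(\sigma^2u,\sigma^2-\sigma^4\omega^2)$. In both cases, averaging $K_l$ over $u\sim N(t,\omega^2)$ gives the distribution of $V_l(t)$; for counts this is Equation 5.

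Let $Z_1,\dots,Z_D$ be independent standard normals, and define

$$U_l=u+\omega\Big(Z_l-\frac1D\sum_{k}Z_k\Big),\qquad \alpha(u)=E\int\beta\;d\bigotimes_lK_l(\cdot\mid U_l).$$

When $u=t+\omega Z/\sqrt D$, the $U_l$ are independent $N(t,\omega^2)$ variables. The required identity follows from Fubini's theorem.

**Positivity.** If $\beta=0$ almost everywhere, then $\alpha=0$. Suppose otherwise. Write $K_l=K_l^+-K_l^-$ by splitting $\pi$ into its positive and negative parts, with $K_l^-=0$ for a normal coordinate. Uniformly in small $\omega$,

$$K_l^+(\cdot\mid u)\ge ce^{-Cu^2}Q_l,$$

where $Q_l$ is a fixed distribution with everywhere positive density or mass function. For a count, keep only the term $\pi_0\ge e^{-2b(u-t_0)^2}$. For a normal coordinate, use the fact that the variance lies in $[\sigma^2/2,\sigma^2]$.

With probability at least one half, all $|U_l-u|\le1$. So the product of the $K_l^+$ contributes at least $c_1e^{-C_1u^2}$ to $\alpha(u)$, where $c_1>0$ and $C_1$ do not depend on $\omega$.

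Every other term contains a factor $K_l^-$. Using Equation 6 and the bound $Ee^{-(m+sZ)^2}\le e^{-m^2/3}$ for $0\le s\le1$, we obtain

$$\alpha(u)\ge c_1e^{-C_1u^2}-C\omega^2\sum_{t_0\in\{0,1\}}e^{-(u-t_0)^2/(3\omega^2)}.$$

Since $u^2\le2(u-t_0)^2+2$, the right side is nonnegative for all $u$ once $\omega$ is small. The kernels have total mass one, so the same argument for $1-\beta$ gives $\alpha\le1$. ∎

## A.2 Proof of Theorem 1(a)

Take mechanisms, indexed by $j$, that span $J$ at radius $r$ and whose errors tend to zero. Let $a$ denote the spanning population of the $j$th mechanism. We pass to subsequences freely. The separation into normal and Poisson parts below follows the theory of limits of product experiments (Le Cam, 1986).

We twice use the following observation. If $\Lambda_j$ are measures of bounded mass on a fixed interval $[0,M]$ and $\delta>0$, then along a subsequence there are $\gamma>0$ and $\gamma_j\to0$ with

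$$\Lambda_j((\gamma_j,\gamma])\le\delta.\tag{7}$$

To see this, take a weak limit $\Lambda$ and choose $\gamma$ with $\Lambda((0,\gamma])<\delta$. For each $k$ we have $\limsup_j\Lambda_j([1/k,\gamma])<\delta$. Now let $k$ grow slowly with $j$.

**Step 1: simplifying the target.** Fix a risk interval $J''$ that lies in the interior of $J$ and contains $J'$ in its interior. We modify $a$ four times. By Equations 3 and 4, each modification can be made to change $F_0(a)$ as little as we wish, uniformly in large $j$. So we may keep $J''$ spanned.

1. Multiply $a$ by $1-\eta$, for a small $\eta>0$.
2. Replace $a_i$ by $\overline{a_i1\{a_i\le M\}}$, for a large $M$. The total $L^1$ change is at most $2r^2/M$, the norms do not increase, and now $-1+\eta\le a_i\le M+1$.
3. Apply Equation 7 to the measure that places mass $\|a_i\|^2$ at $\|a_i\|$ for each $i$. Set $a_i=0$ for the causes in the gap. The causes above the gap are *major*, and we may assume that their number $K$ is constant. The rest are *minor*, and their largest norm tends to zero.
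4. Apply Equation 7 to the measure $S\mapsto\sum_{i\text{ minor}}E[a_i^21\{|a_i|\in S\}]$, obtaining new values $\gamma,\gamma_j$. Partition the possible values with $|a_i|>\gamma$ into finitely many short intervals, not depending on $j$. Let $I_{il}$ indicate that $a_i$ lies in the $l$th interval, and let $d_l>-1$ be its endpoint nearest zero. For minor causes, put $v_i=\overline{a_i1\{|a_i|\le\gamma_j\}}$ and replace $a_i$ by $v_i+\sum_ld_l\overline{I_{il}}$.

Now consider the family

$$b_i=s_ia_i\quad(i\text{ major}),\qquad b_i=tv_i+\sum_ly_l\overline{I_{il}}\quad(i\text{ minor}).$$

Its parameters range over the box where $s_i,t\in[0,1]$ and $y_l$ lies between $0$ and $d_l$. One corner is the source, and the opposite corner is the modified target.

Each minor $b_i$ is the centered version of a function lying pointwise between $0$ and $a_i$, where $a_i$ is taken before the fourth modification. Hence $\|b_i\|\le\|a_i\|$ and $b_i\ge-1+\eta-\|a_i\|$. For large $j$, the whole box therefore consists of populations within radius $r$.

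**Step 2: the limit model.** In this step, sums and products over $i$ run over minor causes. Put $q_{il}=EI_{il}\le\|a_i\|^2/\gamma^2$. We may assume that $\sum_iq_{il}\to\lambda_l$ and $\sum_iEv_i^2\to\sigma^2$.

Since $|v_i|\le2\gamma_j$, the characteristic function of $(v_i,(I_{il})_l)$ at $(\xi,\zeta)$ is

$$1-\tfrac12\xi^2Ev_i^2+\sum_lq_{il}(e^{\mathrm i\zeta_l}-1)+O(\gamma_j\|a_i\|^2).$$

Thus $W=\sum_iv_i$ and $N_l=\sum_iI_{il}$ converge jointly to independent $N(0,\sigma^2)$ and $\mathrm{Poisson}(\lambda_l)$ variables. Also, $\sum_iv_i^2\to\sigma^2$ in probability, since its variance is at most $4\gamma_j^2r^2$.

In the product $\prod_i(1+b_i)$, the $N_l$ factors with $I_{il}=1$ equal $1+y_l+o(1)$. The factors with no nonzero indicator are uniformly close to one. Expanding their logarithms to second order gives

$$\prod_i(1+b_i)=e^{tW-t^2\sigma^2/2}\prod_l(1+y_l)^{N_l}e^{-y_l\lambda_l}+o_P(1).\tag{8}$$

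The left side has second moment at most $e^{r^2}$, so it is uniformly integrable.

For $s\in\{0,1\}^K$, let $f_{x,s}$ be the average of $f_x$ over the major causes, with densities $1+s_ia_i$. Take a joint limit in distribution of $W$, $N$ and these finitely many bounded variables. Let $\beta_{x,s}(W,N)\in[0,1]$ be the conditional mean, given $(W,N)$, of the limit of $f_{x,s}$. By Equation 8, $F_x(b)$ converges to

$$\widetilde F_x(s,t,y)=E\beta_{x,s}(W,N),\qquad W\sim N(t\sigma^2,\sigma^2),\quad N_l\sim\mathrm{Poisson}(\lambda_l(1+y_l)),$$

with independent coordinates. Convergence extends to $s\in[0,1]^K$ because the risks are affine in each $s_i$.

The functions $\widetilde F_x$ are analytic and satisfy $\widetilde F_1=\phi(\widetilde F_0)$ on the box. The interval $J''$ lies between the values of $\widetilde F_0$ at the two corners.

**Step 3: reduction to one liability.** Suppose first that $\partial\widetilde F_0/\partial s_i\ne0$ at some interior point, for some $i$. Both risks are affine in $s_i$, so $\phi$ agrees with an affine function $\ell$ near the baseline risk at that point. Then $\widetilde F_1=\ell(\widetilde F_0)$ on an open set, and hence on the box. So $\phi$ is affine on $J''$. Take $t^*$ large, let $\alpha_0$ jump at $t^*/2$ from one endpoint of $J''$ to the other, and set $\alpha_1=\phi\circ\alpha_0$. This model has the required properties.

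Otherwise $\widetilde F_0$ does not depend on $s$, and we set $s=0$. Discard the coordinates with $\sigma=0$ or $\lambda_l=0$. At least one remains, because $\widetilde F_0$ is not constant.

As $t$ runs from $0$ to $1$, move each Poisson mean from $\lambda_l$ to $\lambda_l(1+d_l)$ along a parabola with its vertex at the end where the mean is smaller. This path joins the two corners within the box, and it has the form required by Lemma 1. Apply the lemma to $\beta_{0,0}$ and $\beta_{1,0}$ with a common $\omega$. Rescaling the liability to unit variance gives the result, with $t^*=\sqrt D/\omega$. ∎

## A.3 Building a mechanism from a liability model

Let the $H_i$ be uniform on $\{-1,1\}$ in the source. A population is specified by the means $m_i$ of the causes, and $\|a\|^2=\sum_im_i^2$. If $\|a\|\le r$, then $t=\sum_im_i/\sqrt n$ lies in $[-r,r]$. For $n\ge r^2$, every such $t$ occurs.

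Let $\chi$ be a smooth, even characteristic function supported on $[-1,1]$, such as the normalized self-convolution of an even bump function. Include in $B$ a variable $U$ with characteristic function $\chi$. Give $Y_x$ the conditional risk $\alpha_x(L)$, where

$$L=\Big(\sum_iH_i+U\Big)\Big/\sqrt n.$$

We claim that, uniformly over $\|a\|\le r$,

$$F_x(a)=A_x(t)+O(1/n).\tag{9}$$

The characteristic function of $L$ vanishes for $|\xi|\ge\sqrt n$. Elsewhere it equals $\chi(\xi/\sqrt n)e^{\ell(\xi)}$, where

$$\ell(\xi)=\sum_i\log\{\cos(\xi/\sqrt n)+\mathrm im_i\sin(\xi/\sqrt n)\}.$$

For $|u|,|m|\le1$,

$$\log(\cos u+\mathrm im\sin u)=\mathrm imu-u^2/2+O(m^2u^2+|m||u|^3+u^4),$$

and the derivative of the remainder is $O(m^2|u|+|m|u^2+|u|^3)$. Since $\sum_im_i^2\le r^2$ and $\sum_i|m_i|\le r\sqrt n$, the function $\ell(\xi)-\mathrm it\xi+\xi^2/2$ and its derivative are $O((1+\xi^4)/n)$. We also have

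$$\operatorname{Re}\ell(\xi)\le-(1-r^2/n)\xi^2/4,\qquad \chi(u)=1+O(u^2),\qquad \chi'(u)=O(|u|).$$

Let $d$ be the difference between the characteristic functions of $L$ and $N(t,1)$. The estimates above give $\|d\|_2+\|d'\|_2=O(1/n)$. By Cauchy–Schwarz and Plancherel, the $L^1$ distance between the two densities is at most a constant times this sum. This proves Equation 9.

Taking $r=t^*$ and using the uniform continuity of $\phi$ proves Theorem 1(b). An analytic $\phi$ is Lipschitz near the compact set $A_0([-t^*,t^*])\subset(0,1)$, which gives the upper bound in Theorem 2. ∎

## A.4 The lower bound in Theorem 2

**LEMMA 2.** *Suppose $\phi$ is twice continuously differentiable with $|\phi''|\ge\gamma>0$ on an interval $I$, and a mechanism has error $\varepsilon$ at radius $r$. Consider two populations within that radius that differ in one cause. The part of $I$ between their baseline risks has length at most $4\sqrt{\varepsilon/\gamma}$.*

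*Proof.* Mixtures of the two are populations within radius $r$, and their risks lie on a line. On the part of $I$ in question, of length $d$, the law is therefore within $\varepsilon$ of an affine function. The second difference at the endpoints and midpoint gives $\gamma d^2/4\le4\varepsilon$. ∎

Shrink $J$ so that $|\phi''|\ge\gamma>0$ on it, and let $J_0$ be its middle third. Consider a mechanism with $n$ causes, error $\varepsilon$ and spanning population $a$. We may assume that $d=4\sqrt{\varepsilon/\gamma}<|J|/3$. By Equation 3, there is $\eta\in(0,1)$, depending only on $J$ and $r$, such that $F_0(sa)$ crosses $J_0$ as $s$ runs over $[0,1-\eta]$.

Fix such an $s$ with $F_0(sa)\in J_0$, and a cause with $a_i\ne0$. Put $\tau=\eta\min(1,r)/\|a_i\|$. Adding either $\tau\overline{a_i^+}$ or $\tau\overline{a_i^-}$ to the $i$th coordinate of $sa$ gives a population within radius $r$. By Lemma 2, either addition changes $F_0$ by at most $d$.

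Since $a_i=\overline{a_i^+}-\overline{a_i^-}$ and $F_0$ is affine in each coordinate, its derivative in the direction $a_i$ is at most $2d/\tau$ in absolute value. Summing over causes gives

$$\Big|\frac{\partial}{\partial s}F_0(sa)\Big|\le\frac{2d\sum_i\|a_i\|}{\eta\min(1,r)}\le C\sqrt{n\varepsilon}.$$

Crossing $J_0$ requires the left side to reach $|J|/3$. Hence $\varepsilon\ge c/n$. ∎

## A.5 Proof of Theorem 3

**Sufficiency.** Constant laws are trivially mechanistic, and any other law satisfies $0<\phi<1$ on some risk interval. Given such an interval $J$, enlarge it slightly to $J_1$ with the same property. The function $w$ is continuous and injective, so we may write $w(J_1)=[w_0-d,w_0+d]$, with endpoints corresponding to endpoints.

Set

$$A_0(t)=x(w_0+d\cos\omega t),\qquad A_1(t)=y(w_0+d\cos\omega t).$$

Each is a finite sum $\sum_kc_ke^{\mathrm ik\omega t}$ with values in a compact subset of $(0,1)$. It is the normal average of $\sum_kc_ke^{k^2\omega^2/2}e^{\mathrm ik\omega t}$, which takes values in $[0,1]$ when $\omega$ is small. Apply Theorem 1(b) with $t^*=\pi/\omega$.

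**Necessity.** Since $\phi$ is analytic, its graph lies on one irreducible complex affine curve. This curve is invariant under conjugation, because it has infinitely many real points. Its normalization $S$ is a compact Riemann surface with a nonempty finite set removed. At each removed point, at least one of the coordinate functions $x,y$ has a pole. Conjugation lifts to an antiholomorphic involution $\tau$ of $S$.

Theorem 1 supplies $A_0,A_1$, with $A_0$ nonconstant and hence in $(0,1)$ on the real line. Their integral representations extend to entire functions with

$$|A_0(z)|,\ |A_1(z)|\le e^{(\operatorname{Im}z)^2/2}.$$

By the identity theorem, the pair maps $\mathbb C$ into the curve. It lifts uniquely to a nonconstant holomorphic map $\psi:\mathbb C\to S$. By uniqueness, $\tau$ fixes $\psi(\mathbb R)$ pointwise. Likewise, $p\mapsto(p,\phi(p))$ lifts to a continuous map $w$ from $(0,1)$ into the fixed set of $\tau$.

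By the uniformization theorem and Liouville's theorem, a noncompact Riemann surface that receives a nonconstant map from $\mathbb C$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$. If $S=\mathbb C$, choose a coordinate in which $\tau$ is conjugation. Then $x,y$ are real polynomials, as required.

Suppose instead that $S=\mathbb C\setminus\{0\}$, with coordinate $\zeta$. The poles at both ends give

$$|\zeta|+|\zeta|^{-1}\le C(1+|x(\zeta)|+|y(\zeta)|).\tag{10}$$

Thus $\psi$ is entire, has no zeros, and has finite order. Hadamard's theorem gives $\psi=e^q$ for a nonconstant polynomial $q$. Since $\tau$ has fixed points, we can rescale $\zeta$ so that $\tau$ is reflection in the real axis or in the unit circle.

In the first case, $\operatorname{Im}q$ is constant on $\mathbb R$, so $\operatorname{Re}q$ is unbounded there. Equation 10 then makes $A_0$ or $A_1$ unbounded on $\mathbb R$, which is impossible.

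In the second case, $\operatorname{Re}q=0$ on $\mathbb R$, so $\psi$ maps some compact real interval onto the whole unit circle. On that interval $A_0$ has a positive minimum. Hence $x$ is bounded away from zero on the circle, contradicting $x(w(p))=p$ for small $p$. ∎

## A.6 Proof of Theorem 4

Here constants depend only on $\theta$ and $J$. Given risks $p_0,p_1$, put

$$P=1+(\theta-1)p_0,\qquad Q=1+(\theta^{-1}-1)p_1.$$

The law of the odds ratio is $PQ=1$. Moreover, $P$ lies between $1$ and $\theta$, and $|PQ-1|\le C|p_1-\phi(p_0)|$.

### A.6.1 Lower bound on the error

We use two inequalities of Bernstein. If a polynomial $T$ of degree at most $k$ satisfies $|T|\le1$ on $[-1,1]$, then $|T(z)|\le(2|z|+1)^k$ on $\mathbb C$, and $|T'(u)|\le k/\sqrt{1-u^2}$ on $(-1,1)$.

Let $R=K\log r$, where the constant $K$ will be chosen below, and take $r$ so large that $10\le R\le r$. Suppose that a mechanism spans $J$ through a population $a$ and has error

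$$\varepsilon\le\exp(-3000\,r^2R^2\log R).$$

We derive a contradiction.

**A path of populations.** At most $220r^2R^2$ causes have $\|a_i\|^2>1/(220R^2)$. Set their $a_i$ to zero, one at a time. Since $|\phi''|$ is bounded below on $[0,1]$, Lemma 2 shows that each step changes $F_0$ by at most $C\sqrt\varepsilon$. So for large $r$ we still have $|F_0(a)-F_0(0)|\ge|J|/2$.

Put $v_i=\sqrt{1+a_i}-1$ and $h_i=Ev_i^2\le\|a_i\|^2$. Then $2Ev_i=-h_i$. For $|z|\le10R$, define

$$\rho_i(z)=\frac{(1+zv_i)^2}{1+(z^2-z)h_i}.$$

For real $z$ this is a probability density, equal to $1$ at $z=0$ and to $1+a_i$ at $z=1$. With $\delta_i=110R^2h_i\le1/2$, we have

$$E|\rho_i(z)|\le\frac{1+\delta_i}{1-\delta_i}\le e^{3\delta_i}.$$

Hence the two risks along this path are holomorphic and bounded by $e^{330r^2R^2}$ on $|z|\le10R$.

For $0\le z\le1/2$, the path stays within radius $r$. Indeed,

$$\rho_i(z)-1=\frac{\overline{2zv_i+z^2v_i^2}}{1+(z^2-z)h_i},$$

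where the denominator is at least $3/4$ and $|2zv_i+z^2v_i^2|\le z(2-z)|a_i|\le\frac34|a_i|$.

**A disc without zeros.** Along the path, let $\Psi=PQ-1$. Then $|\Psi|\le C\varepsilon$ on $[0,1/2]$, and $|\Psi|\le M=Ce^{660r^2R^2}$ on $|z|\le10R$.

The Taylor polynomial of $\Psi$ with $k$ terms has error at most $2M(|z|/10R)^k$ on $|z|\le R$. It is therefore bounded by $C\varepsilon+2M(20R)^{-k}$ on $[0,1/2]$. The first Bernstein inequality, rescaled to this interval, gives

$$|\Psi(z)|\le C\varepsilon(10R)^k+4M2^{-k}\qquad(|z|\le R).$$

With $k=\lceil1000r^2R^2\rceil$, the right side is less than $1/2$ for large $r$. So $P$ has no zeros on $|z|\le R$.

**The baseline risk barely moves.** Let $g=\log P$ on this disc, taking the branch that is real on $[-R,R]$. On that segment $|g|\le|\log\theta|$, and on the disc $\operatorname{Re}g\le Cr^4$. The Borel–Carathéodory inequality gives $|g|\le Cr^4$ on $|z|\le R/2$.

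Hence a Taylor polynomial of degree at most $C\log r$ is within $1/r$ of $g$ on $|z|\le R/4$. This polynomial is bounded by a constant on $[-R/4,R/4]$. By the second Bernstein inequality, its derivative on $[0,1]$ is at most $C(\log r)/R$ in absolute value. Therefore

$$|g(1)-g(0)|\le C/K+2/r,$$

with $C$ independent of $K$. But the left side is at least $|\theta-1||J|/(2\max(1,\theta))$. For a large fixed $K$ and all large $r$, this is a contradiction. The lower bound follows.

### A.6.2 Upper bound on the error

For $0<b<|\log\theta|/2$, put

$$T_0(u)=\frac{\theta^{1/2}e^{b\cos u}-1}{\theta-1},\qquad T_1(u)=\frac{\theta^{-1/2}e^{-b\cos u}-1}{\theta^{-1}-1}.$$

Both take values in a compact subset of $(0,1)$, and $T_1=\phi(T_0)$. Choose $b$ so that $J$ lies strictly between $T_0(0)$ and $T_0(\pi)$. Let $\omega=\pi/r$. For each $T\in\{T_0,T_1\}$, we approximate $T(\omega t)$ on $[-r,r]$ by the normal average of a function with values in $[0,1]$.

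**Low frequencies.** Write $T(u)=\sum_kc_ke^{\mathrm iku}$. Shifting the contour of integration to $|\operatorname{Im}u|=\log r$ gives $|c_k|\le Ce^{br}r^{-|k|}$. Let $m=r^2(\log r)/20$, and define

$$\alpha^{(1)}(t)=\sum_{|k|\le m}c_ke^{k^2\omega^2/2}e^{\mathrm ik\omega t}.$$

Then $\alpha^{(1)}(t)-T(\omega t)\to0$ uniformly on $\mathbb R$ as $r\to\infty$. For the terms with $|k|\le r$, this follows by dominated convergence. For $r<|k|\le m$, use $e^{k^2\omega^2/2}\le r^{|k|/4}$ and the bound on $c_k$.

The normal average of $\alpha^{(1)}$ is $T(\omega t)-\Delta(t)$, where $\Delta(z)=\sum_{|k|>m}c_ke^{\mathrm ik\omega z}$. Put $\varrho=r(\log r)/7$. On $|z|\le\varrho$ we have $|e^{\mathrm ik\omega z}|\le r^{|k|/2}$, so for large $r$,

$$|\Delta(z)|\le Ce^{br}r^{-m/2}\le e^{-\varrho^2}.$$

**Correcting the remainder.** Expand $e^{z^2/4}\Delta(z)=\sum_js_jz^j$. The coefficients are real, and Cauchy's estimate gives $|s_j|\le e^{-3\varrho^2/4}\varrho^{-j}$.

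Define the Hermite functions $g_j$ by

$$\sum_jg_j(u)y^j/j!=e^{2uy-y^2-u^2/2}.$$

Averaging this generating function gives $Eg_j(t+Z)=2^{-1/2}t^je^{-t^2/4}$. Cramér's inequality states that $|g_j|\le C\sqrt{2^jj!}$ on $\mathbb R$, and this is at most $C\varrho^j$ when $j\le\varrho^2/2$. Hence

$$\alpha^{(2)}=\sqrt2\sum_{j\le\varrho^2/2}s_jg_j$$

tends to zero uniformly. For large $r$, the function $\alpha=\alpha^{(1)}+\alpha^{(2)}$ therefore takes values in $[0,1]$. For $|t|\le r$,

$$|E\alpha(t+Z)-T(\omega t)|\le\sum_{j>\varrho^2/2}|s_j|r^j\le2\Big(\frac7{\log r}\Big)^{\varrho^2/2}\le\exp\{-cr^2\log^2r\,\log\log r\}.$$

Apply the construction of Appendix A.3 to the two resulting functions, and let $n\to\infty$. These mechanisms span $J$ at radius $r$. Since $\phi$ is Lipschitz, the upper bound follows. ∎
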